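# Rounding Set Cover and Facility Location to Within a Constant Factor of the Hereditary Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The hereditary integrality gap $g$ of a weighted set cover instance is the largest ratio between the integral and the fractional optimum that can be produced by deleting sets and elements. We show that one randomized algorithm, given only the incidences and the weights, finds in expected polynomial time a cover of expected weight at most $495g$ times the fractional optimum. Thus any bound on the gap of a class closed under deletions, however it is proved, is attained algorithmically up to an absolute constant. The linear dependence on $g$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also obtain an $O(g)$ guarantee for uncapacitated facility location with arbitrary connection costs, where $g$ is now taken over all deletions of facilities and all demands of the cities.

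The same analysis characterizes the hereditary gap of set cover, up to a constant factor, without linear programming. If every collection of sets can shed a $\delta$ fraction of its weight and still cover the elements that it covered $k$ times, then $g=O(k/\delta^{10})$. In particular, if every collection splits into two covers of those elements, then there are $\varepsilon$-nets of size $O(k/\varepsilon)$.

## 1 Introduction

This paper starts from the work of Freund and Rawitz [14] on dual fitting and primal fitting. They observed that several approximation algorithms compute a primal solution that is not yet usable and then inflate it. Their examples include Hochbaum's rounding for vertex cover [17], the Jain–Vazirani algorithm for metric facility location [18], an extension of that algorithm to several metrics, and Chuzhoy's algorithm for a disk cover problem. In each example one argument bounds the integrality gap and produces the solution, and that argument is tailored to the problem. We ask whether the tailoring is needed. If a class of covering instances has a small integrality gap, can an algorithm exploit this without knowing why the gap is small?

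For weighted set cover the known guarantees depend on particular parameters. The greedy algorithm is within $H_n=\sum_{i\le n}1/i$ of the fractional optimum, where $n$ is the number of elements [9]. Threshold rounding is within the maximum number of sets that contain an element [17]. For unit weights, a procedure that finds small $\varepsilon$-nets yields a good approximation [4, 12], but the procedure must be supplied. Varadarajan [29] and Chan et al. [8] handle weighted instances of low shallow cell complexity, and Mustafa [22] gives a simple procedure for finding nets in such instances. An instance can have a constant gap, together with all of its sub-instances, while none of these guarantees is constant. For optimization problems in general, Feige and Jozeph [13] showed, under a complexity assumption, that estimating the optimum can be easier than finding a solution of the estimated quality.

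**Our contribution.** We show that for set cover no tailoring is needed, up to an absolute constant, provided that the bound on the gap survives the deletion of sets and elements. Let $g$ be the largest integrality gap of a sub-instance. The algorithm inflates an optimal fractional cover, rounds it at random, and repeats on the uncovered elements. We prove that its expected cost is at most $495g$ times the fractional optimum (Theorem 1). The factor does not otherwise depend on the size of the instance or on the weights, and the algorithm does not need to know $g$. The statement is analogous to Bansal's theorem on hereditary discrepancy [3], which loses a logarithmic factor. To our knowledge, no guarantee depending on $g$ alone was known for set cover.

We extend the result to facility location with arbitrary connection costs, where sub-instances may also change the demands of the cities (Theorem 4). For the multiple metric problem of [14] this recovers their guarantee up to a constant factor, without being given the partition of the facilities into metrics. Our constants are large, and they do not compete with specialized algorithms, such as those for a single metric (see [16]).

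Our second main result is structural (Theorem 5). To bound the gap it is enough to show, for one value of $k$, that every $k$-fold cover in every sub-instance can lose a fixed fraction of its weight and remain a cover. This gives a dichotomy for classes closed under deletions. Either the gap is bounded, or for every $k$ the class has $k$-fold covers from which almost nothing can be removed. It also shows that cover decomposability, and even bounded colorability, implies $\varepsilon$-nets of linear size when it holds for all sub-collections (Corollary 7).

The algorithm itself is a natural one. Randomized rounding is due to Raghavan and Thompson [26], and iterated forms of it appear in [5, 6]. What is new is the analysis, which rests on a resampling lemma for weighted random sets. For equal weights the underlying idea is that of sample compression [20] and of Clarkson's sampling lemma [10]. Redrawing a sample from its posterior distribution is borrowed from the proof by Mossel et al. [21] of the spread lemma of [2]. Park and Pham [25] use geometric weight classes in a related setting. We handle weights by redrawing one class at a time, from heavy to light.

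**Paper organization.** Section 2 defines the hereditary gap and lists the probabilistic facts that we use. In Section 3 we present the algorithm for set cover, prove the resampling lemma, and extend the method to facility location. Section 4 contains the combinatorial characterization of the gap and the consequences for $\varepsilon$-nets.

## 2 Preliminaries

### 2.1 The Hereditary Integrality Gap

A set cover instance consists of a universe $U$ of $n$ elements, a finite collection $V$ of sets whose union is $U$, and a weight $w_v\ge0$ for every $v\in V$. For $x\in\mathbb R^V$ and $u\in U$ we write

$$w(x)=\sum_{v\in V}w_vx_v,\qquad x(u)=\sum_{v\ni u}x_v .$$

Sub-collections of $V$ are identified with 0–1 vectors, and $x^+$ is the coordinatewise positive part of $x$. A *fractional cover* of $U'\subseteq U$ is a vector $x\ge0$ with $x(u)\ge1$ for all $u\in U'$. We denote the least weight of such a vector by $\mathrm{lp}(U')$, and put $\mathrm{lp}=\mathrm{lp}(U)$. The least weight of an integral cover of $U$ is $\mathrm{opt}$.

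A *sub-instance* is obtained by deleting sets and elements so that every remaining element lies in a remaining set. The weights are not changed. The *hereditary gap* is the least $g\ge1$ such that $\mathrm{opt}\le g\cdot\mathrm{lp}$ in every sub-instance. Chvátal's theorem [9] gives $g\le H_n$.

### 2.2 Poisson Samples and Relative Entropy

For $\mu\in\mathbb R_{\ge0}^V$, let $\mathrm{Poi}(\mu)$ be the law of a vector in $\mathbb N^V$ whose coordinates are independent Poisson variables with means $\mu_v$. We view such a vector as a multiset of sets. If each of its members is marked independently with probability $b$, then the marked and unmarked parts are independent, with laws $\mathrm{Poi}(b\mu)$ and $\mathrm{Poi}((1-b)\mu)$.

Logarithms are natural, and $0\cdot\infty=0$. We write $\mathrm{KL}(P\|Q)$ for relative entropy, and put

$$h(b)=b\ln\frac1b+(1-b)\ln\frac1{1-b},\qquad \varphi(s,a)=s\ln\frac sa-s+a .$$

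The function $\varphi$ is non-negative and convex in $s$. We use three standard facts.

**(F1)** Let $P$ and $Q$ be laws of a pair $(Y,J)$, with $Y$ and $J$ independent under $Q$. By the chain rule, $\mathrm{KL}(P\|Q)\ge \mathbb E_{Y\sim P}\,\mathrm{KL}(P_{J\mid Y}\|Q_J)$.

**(F2)** If a law $P$ on $\mathbb N^V$ has mean vector $s$, then $\mathrm{KL}(P\|\mathrm{Poi}(a))\ge\sum_v\varphi(s_v,a_v)$. Indeed, the left side equals the right side plus $\mathrm{KL}(P\|\mathrm{Poi}(s))$.

**(F3)** If $p$ and $q$ are distributions on a countable set and $\mathrm{KL}(p\|q)\le\kappa$, then

$$\sum_i\min\{p_i,q_i\}\ \ge\ \max\Big\{1-\sqrt{\kappa/2},\ \tfrac12e^{-\kappa}\Big\}.$$

These are the inequalities of Pinsker and of Bretagnolle and Huber [28, Section 2.4].

## 3 Rounding to the Hereditary Gap

In this section we first analyze the algorithm for set cover, relying on a lemma that does not refer to covering at all. We then prove the lemma, discuss the result, and apply the lemma again to facility location.

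### 3.1 Set Cover

Algorithm SC has one parameter, an inflation factor $\lambda\ge1$. In every round it buys a random collection of sets, whose expected weight is at most $\lambda$ times the current fractional optimum.

> **Algorithm 1: SC($\lambda$)**
>
> 1. $U'\leftarrow U$.
> 2. While $U'\ne\emptyset$, repeat Lines 3–5.
> 3. Compute a fractional cover $x$ of $U'$ of minimum weight.
> 4. Put every $v\in V$ in $R$ independently with probability $\min\{1,\lambda x_v\}$.
> 5. Add $R$ to the solution, and delete from $U'$ the elements that it covers.

An element survives a round with probability at most $e^{-\lambda}$, so the expected number of rounds is $O(\log n)$. The *full algorithm* runs SC($\lambda$) for every integer $\lambda$ from $164$ to $\lceil164H_n\rceil$ and returns the lightest cover found.

**Theorem 1.** *Consider a weighted set cover instance with hereditary gap $g$. If $\lambda\ge164g$, then SC($\lambda$) returns a cover of expected weight at most $3\lambda\cdot\mathrm{lp}$. The full algorithm runs in expected polynomial time and returns a cover of expected weight at most $495g\cdot\mathrm{lp}$.*

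The usual analysis of randomized rounding follows the number of uncovered elements. We follow their fractional optimum instead, and show that it drops by a constant factor in expectation in every round.

The idea is as follows. A sample $W\sim\mathrm{Poi}(\lambda x)$ contains a cheap part that covers every element that $W$ covers many times. The algorithm cannot find this part, but the analysis may use it. Since the part is cheap, it reveals little about the rest of $W$. Hence the sample that the algorithm buys contains the cheap parts of many other samples, whose average is not far from $\lambda x$. Each of these samples puts little mass on every element that is still uncovered. We may therefore subtract their average from $\lambda x$, and what remains is, after scaling, a cheaper fractional cover of those elements.

To make this precise, define a *splitting rule* to be a pair of maps $K,D:\mathbb N^V\to\mathbb N^V$ with $K(W)+D(W)=W$. We call $K(W)$ the *kept* part of $W$ and $D(W)$ the *dropped* part. For $0<\delta\le1$ let

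$$\sigma(\delta)=\delta\cdot\max\Big\{1-\sqrt{2h(\delta)/\delta},\ \tfrac12e^{-4h(\delta)/\delta}\Big\}.$$

Since $h$ is concave and $h(0)=0$, the ratio $h(\delta)/\delta$ decreases, so $\sigma$ increases. This ratio is always at most $\ln(e/\delta)$, and at $\delta=40/41$ it equals $\frac{\ln41}{40}+\ln\frac{41}{40}<0.118$. Consequently

$$\sigma(40/41)\ge\frac12,\qquad \sigma(\delta)\ge\frac{\delta^5}{2e^4}. \tag{1}$$

**Lemma 2 (Resampling).** *Let $\mu\in\mathbb R^V_{\ge0}$ and $0<\delta\le1$. Let $(K,D)$ be a splitting rule with $\mathbb E\,w(D(W))\ge\delta\,w(\mu)$ for $W\sim\mathrm{Poi}(\mu)$. Then there are jointly distributed vectors $T$ and $W$, each of law $\mathrm{Poi}(\mu)$, such that*

*(i) $K(W)\le T$ with probability one, and*

*(ii) the vector $m=\mathbb E[D(W)\mid T]$ satisfies $\mathbb E\,w\big((\mu-m)^+\big)\le(1-\sigma(\delta))\,w(\mu)$.*

We prove Lemma 2 in Section 3.2. It has the following consequence for one round.

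**Lemma 3.** *Let $x$ be a fractional cover of $U'$, and let $0<k<\lambda$. Suppose that a splitting rule satisfies the following conditions.*

*(a) For all $W$ and all $u\in U'$, if $K(W)(u)=0$ then $D(W)(u)\le k$.*

*(b) $\mathbb E\,w(D(W))\ge\delta\lambda\,w(x)$ for $W\sim\mathrm{Poi}(\lambda x)$.*

*Let $R$ contain every $v$ independently with probability at least $\min\{1,\lambda x_v\}$, and let $U''$ consist of the elements of $U'$ not covered by $R$. Then*

$$\mathbb E\,\mathrm{lp}(U'')\le(1-\sigma(\delta))\,\frac{\lambda}{\lambda-k}\,w(x).$$

*Proof.* Apply Lemma 2 with $\mu=\lambda x$. Since $\Pr[T_v>0]=1-e^{-\lambda x_v}\le\min\{1,\lambda x_v\}$, we may couple $R$ with $T$ so that $R$ contains the support of $T$.

Fix $T$, and let $u\in U'$ satisfy $T(u)=0$, as every $u\in U''$ does. By (i), every $W$ that can accompany $T$ has $K(W)(u)=0$, and then $D(W)(u)\le k$ by (a). Thus $m(u)\le k$, and

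$$(\mu-m)^+(u)\ge\mu(u)-m(u)\ge\lambda-k .$$

So $(\mu-m)^+/(\lambda-k)$ is a fractional cover of $U''$, and (ii) bounds its expected weight. ∎

*Proof of Theorem 1.* Fix the state at the start of a round, and put $k=\lambda/4\ge41g$. Given $W\in\mathbb N^V$, consider the sub-instance whose sets form the support of $W$ and whose elements are those $u\in U'$ with $W(u)\ge k$. The vector $W/k$ is a fractional cover of this sub-instance. Let $K(W)$ be an optimal integral cover of it. Then $K(W)\le W$ and

$$w(K(W))\le g\,w(W)/k\le w(W)/41 .$$

With $D(W)=W-K(W)$, conditions (a) and (b) hold for $\delta=40/41$. By Lemma 3 and (1), the round multiplies $\mathrm{lp}(U')$ by at most $\frac12\cdot\frac43=\frac23$ in expectation.

The expected weight bought in the round is at most $\lambda\cdot\mathrm{lp}(U')$. The expected total is therefore at most $\lambda\sum_{t\ge0}(2/3)^t\,\mathrm{lp}=3\lambda\cdot\mathrm{lp}$. Since $1\le g\le H_n$, the full algorithm tries $\lambda=\lceil164g\rceil\le165g$. ∎

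### 3.2 The Resampling Lemma

If all weights were equal, we could draw $W$ conditioned on $K(W)=K(T)$. For general weights this fails, because a cheap kept part may contain enough light sets to encode all the heavy sets of the sample. We therefore redraw one weight class at a time. When a class is redrawn, the kept parts of the lighter classes are free to change.

*Proof of Lemma 2.* If $w(\mu)=0$, take $W=T$. Otherwise define $b\in[\delta,1]$ by $\mathbb E\,w(D(W))=b\,w(\mu)$. Coordinates with $\mu_v=0$ vanish in every sample, and we ignore them.

Round every positive weight up to a power of two, and let $\omega_1>\dots>\omega_L$ be the resulting values. Let the class $V_j$ consist of the sets $v$ with $\omega_j/2<w_v\le\omega_j$, and let $V_{\le j}=V_1\cup\dots\cup V_j$. Sets of weight zero belong to no class.

*The coupling.* For $Z\in\mathbb N^V$, let $Y_j(Z)$ be the pair consisting of the restriction of $Z$ to $V\setminus V_j$ and the restriction of $K(Z)$ to $V_{\le j}$. Draw $T=Z^0$ from $\mathrm{Poi}(\mu)$. For $j=1,\dots,L$, using fresh randomness, draw $Z^j$ from $\mathrm{Poi}(\mu)$ conditioned on

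$$Y_j(Z^j)=Y_j(Z^{j-1}).$$

Put $W=Z^L$. Redrawing a variable conditionally on a function of itself preserves its law, so every $Z^j$ has law $\mathrm{Poi}(\mu)$.

Let $v\in V_j$. Step $j$ is the only step that can change coordinate $v$ of the sample, and steps $j,\dots,L$ all preserve coordinate $v$ of the kept part. Hence

$$K(W)_v=K(Z^{j-1})_v\le Z^{j-1}_v=T_v,\qquad D(W)_v=D(Z^j)_v. \tag{2}$$

If $w_v=0$, then $K(W)_v\le W_v=T_v$. This proves (i).

*One class.* Let $Z\sim\mathrm{Poi}(\mu)$. For every $v$ of positive weight, put

$$\gamma_v=\mathbb E[K(Z)_v]\ln\frac1{1-b}+\mathbb E[D(Z)_v]\ln\frac1b .$$

(If $b=1$, then $\mathbb E[K(Z)_v]=0$ and $\gamma_v=0$.) The definition of $b$ gives $\sum_vw_v\gamma_v=h(b)\,w(\mu)$. For $v\in V_j$, let $M_v(y)=\mathbb E[D(Z)_v\mid Y_j(Z)=y]$. We claim that

$$\sum_{v\in V_j}\mathbb E\,\varphi\big(M_v(Y_j(Z)),\,b\mu_v\big)\le\sum_{v\in V_{\le j}}\gamma_v. \tag{3}$$

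To see this, compare two laws of a pair $(Z,G)$, where $G$ is indexed by $V_{\le j}$. Under both laws $Z\sim\mathrm{Poi}(\mu)$. Under $P$, the vector $G$ is the restriction of $K(Z)$. Under $Q$, it is obtained by keeping every member of $Z$ in $V_{\le j}$ independently with probability $1-b$. At any point of the support of $P$,

$$\frac{Q(Z,G)}{P(Z,G)}=\prod_{v\in V_{\le j}}\binom{Z_v}{G_v}(1-b)^{G_v}b^{Z_v-G_v}\ \ge\prod_{v\in V_{\le j}}(1-b)^{K(Z)_v}\,b^{D(Z)_v}.$$

So $\mathrm{KL}(P\|Q)$ is at most the right side of (3).

Now describe $(Z,G)$, in a one-to-one way, by a pair $(Y,J)$. Here $Y$ consists of $G$ and the restriction of $Z$ to $V\setminus V_j$, and $J=(Z_v-G_v)_{v\in V_j}$. Under $Q$, the vector $J$ is independent of $Y$, and its coordinates are independent Poisson variables with means $b\mu_v$. Under $P$ we have $Y=Y_j(Z)$, and the mean of $J_v$ given $Y$ is $M_v(Y)$. By (F1) and (F2), $\mathrm{KL}(P\|Q)$ is at least the left side of (3). The claim follows.

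*Summing over the classes.* Let $v\in V_j$. By (2) and the definition of step $j$,

$$m_v=\mathbb E\big[M_v(Y_j(Z^{j-1}))\mid T\big].$$

Since $Z^{j-1}\sim\mathrm{Poi}(\mu)$, Jensen's inequality gives $\mathbb E\,\varphi(m_v,b\mu_v)\le\mathbb E\,\varphi(M_v(Y_j(Z)),b\mu_v)$. We multiply (3) by $\omega_j$, sum over $j$, and use $\sum_{j\ge i}\omega_j\le2\omega_i$. This yields

$$\sum_vw_v\,\mathbb E\,\varphi(m_v,b\mu_v)\le\sum_{i=1}^L2\omega_i\sum_{v\in V_i}\gamma_v\le4\sum_vw_v\gamma_v=4h(b)\,w(\mu). \tag{4}$$

*From entropy to weight.* Define two distributions on pairs $(t,v)$, where $t$ is a possible value of $T$ and $m_v(t)$ is the corresponding value of $m_v$:

$$p(t,v)=\Pr[T=t]\,\frac{w_v\,m_v(t)}{b\,w(\mu)},\qquad q(t,v)=\Pr[T=t]\,\frac{w_v\,b\mu_v}{b\,w(\mu)} .$$

Both have total mass one, because $\mathbb E\,w(m)=b\,w(\mu)$. For the same reason the linear terms of $\varphi$ cancel in (4), which therefore says that $\mathrm{KL}(p\|q)\le4h(b)/b$. By (F3),

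$$\mathbb E\sum_vw_v\min\{m_v,\mu_v\}\ \ge\ b\,w(\mu)\sum_{t,v}\min\{p(t,v),q(t,v)\}\ \ge\ \sigma(b)\,w(\mu).$$

Finally, $\sigma(b)\ge\sigma(\delta)$ and $(\mu_v-m_v)^+=\mu_v-\min\{m_v,\mu_v\}$. This proves (ii). ∎

### 3.3 Discussion

The guarantee of Theorem 1 has the best possible order. If every element lies in at most $f$ sets, then $g\le f$ [17]. For every fixed $f\ge3$ and $\varepsilon>0$, such instances are NP-hard to approximate within $f-1-\varepsilon$ [11]. So no guarantee $o(g)$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The theorem applies even when the reason for a small gap is hard to find. Suppose that $V$ can be ordered so that the sets containing any one element form at most $d$ consecutive runs. In a fractional cover one run of each element has mass at least $1/d$, and interval matrices are totally unimodular, so $g\le d$. Deciding whether such an order exists is NP-complete for $d\ge2$ [15]. Moreover, these instances include vertex cover, so their shallow cell complexity can be quadratic, and [8] gives only a logarithmic guarantee. Theorem 1 gives $O(d)$ without the order.

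**Two remarks.** First, the proof makes no use of a dual solution, and the algorithm does not need an exact LP solver. If Line 3 returns a fractional cover within a factor of $5/4$ of the optimum, a round multiplies $\mathrm{lp}(U')$ by at most $5/6$ in expectation, and the bound $3\lambda$ becomes $7.5\lambda$. Such covers can be computed by a multiplicative weights method in time nearly linear in the number of incidences [30]. This gives an $O(g)$-approximation in nearly linear expected time.

Second, the proof needs sub-instances in which sets are deleted, and not only elements. Disks in the plane have $g=O(1)$ for arbitrary weights [8], so the disk cover problem of [14] is included. We make no claim for classes whose gap stays small only under the deletion of elements.

### 3.4 Uncapacitated Facility Location

Now $V$ is a set of facilities with opening costs $w_v\ge0$, and $U$ is a set of $n$ cities. The connection costs $c(u,v)\in[0,\infty]$ are arbitrary, except that every city has a finite cost to some facility. We write $c(u,X)=\min_{v\in X}c(u,v)$, with $c(u,\emptyset)=\infty$. Given demands $a_u\ge0$, opening $X\subseteq V$ costs $w(X)+\sum_ua_u\,c(u,X)$. In the input all demands are one. The standard relaxation, in which cities of demand zero are omitted, is

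$$\min\ \sum_vw_vy_v+\sum_{u,v}a_u\,c(u,v)\,\xi_{uv}\qquad\text{s.t.}\qquad\sum_v\xi_{uv}=1,\quad0\le\xi_{uv}\le y_v .$$

A *sub-instance* is given by a subset of the facilities and arbitrary non-negative demands, subject to having a solution of finite cost. The hereditary gap is again the least $g\ge1$ such that $\mathrm{opt}\le g\cdot\mathrm{lp}$ in every sub-instance. When all connection costs are $0$ or $\infty$, this is the definition of Section 2.1. Letting every city open one facility, chosen according to $\xi$, shows that $g\le n$.

Algorithm FL begins with the filtering step of Lin and Vitter [19], which gives every city a ball $B_u$ of cheap connections. It cannot insist on opening a facility in every ball, because that set cover instance may have a large gap even for metric costs. After each sample it therefore lets cities settle for a more distant open facility, and a prize collecting program decides which of them do. Below, $x(B)=\sum_{v\in B}x_v$.

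> **Algorithm 2: FL($\lambda$)**
>
> 1. Compute an optimal fractional solution $(\xi,y)$. Let $r_u=2\sum_vc(u,v)\xi_{uv}$ and $B_u=\{v:c(u,v)\le r_u\}$. Set $x\leftarrow2y$ and $U'\leftarrow U$.
> 2. While $U'\ne\emptyset$, repeat Lines 3–7.
> 3. Put every $v$ in $R$ independently with probability $\min\{1,\lambda x_v\}$, and open $R$.
> 4. Connect every $u\in U'$ with $B_u\cap R\ne\emptyset$ to its nearest facility in $R$, and delete it from $U'$.
> 5. Find $z,\pi\ge0$ minimizing $w(z)+\frac1\lambda\sum_{u\in U'}c(u,R)\,\pi_u$ subject to $z(B_u)+\pi_u\ge1$ for all $u\in U'$. (If $c(u,R)=\infty$, fix $\pi_u=0$.)
> 6. Connect every $u\in U'$ with $\pi_u\ge1/10$ to its nearest facility in $R$, and delete it from $U'$.
> 7. $x\leftarrow\frac{10}9z$.

**Theorem 4.** *Consider a facility location instance whose hereditary gap, over deletions of facilities and arbitrary demands, is $g$. If $\lambda\ge200g$, then FL($\lambda$) has expected cost at most $119\lambda\cdot\mathrm{lp}$. Trying all powers of two from $1$ to $400n$ gives, in expected polynomial time, a solution of expected cost $O(g)\cdot\mathrm{lp}$.*

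*Proof.* At the start of every round, $x(B_u)\ge1$ for all $u\in U'$. This holds initially by Markov's inequality, and later by Lines 5–7. As before, the expected number of rounds is $O(\log n)$.

Fix the state $(U',x)$ at the start of a round. Let $r=\sum_{u\in U'}r_u$ and $\Phi=w(x)+r$. Initially $\Phi=2\,\mathrm{lp}$. Let $\Psi$ be the optimal value in Line 5. We claim that

$$\mathbb E\,\Psi\le\tfrac34\Phi. \tag{5}$$

The choice $z=x$, $\pi=0$ gives $\Psi\le w(x)$, which proves (5) when $w(x)\le3r$. So assume that $r<w(x)/3$.

Put $\mu=\lambda x$ and $k=\lambda/4$. Given $W\in\mathbb N^V$, define demands by

$$a_u(W)=\frac{W(B_u)}{\mu(B_u)}\quad\text{if }u\in U'\text{ and }W(B_u)\ge k,\qquad a_u(W)=0\quad\text{otherwise}.$$

Consider the sub-instance with these demands whose facilities form the support of $W$. Open $W/k$ fractionally, and spread every city $u$ of positive demand over $B_u$ in proportion to $W$. This is a fractional solution of cost at most $w(W)/k+\sum_ua_u(W)r_u$. Let $K(W)$ be the set of facilities opened by an optimal integral solution, and let $D(W)=W-K(W)$. For $W\sim\mathrm{Poi}(\mu)$ we have $\mathbb E\,a_u(W)\le1$, so

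$$\mathbb E\Big[w(K(W))+\sum_ua_u(W)\,c(u,K(W))\Big]\le g\big(4w(x)+r\big)\le\frac{13}{600}\,\lambda\,w(x). \tag{6}$$

Since $13/600<1/41$, Lemma 2 applies with $\delta=40/41$. Couple $R$ with $T$ so that $R$ contains the support of $T$, and put

$$z=\frac{(\mu-m)^+}{3\lambda/4},\qquad\bar a_u=\mathbb E[a_u(W)\mid T],\qquad\pi_u=\tfrac43\bar a_u .$$

This pair satisfies the constraints of Line 5. That is clear when $\bar a_u>1$. Otherwise, $D(W)(B_u)\le W(B_u)\le k+a_u(W)\mu(B_u)$ gives

$$(\mu-m)(B_u)\ge(1-\bar a_u)\mu(B_u)-k\ge\big(\tfrac34-\bar a_u\big)\lambda,$$

and hence $z(B_u)\ge1-\pi_u$.

By Lemma 2(i), every $W$ that can accompany $T$ has $K(W)\subseteq R$. Therefore

$$\bar a_u\,c(u,R)\le\mathbb E[a_u(W)\,c(u,K(W))\mid T].$$

The right side is finite by (6), so $\pi_u=0$ whenever $c(u,R)=\infty$. Using Lemma 2(ii), (1) and (6), we obtain

$$\mathbb E\,\Psi\le\tfrac23\,w(x)+\tfrac43\cdot\tfrac{13}{600}\,w(x)\le\tfrac34\Phi .$$

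This proves (5).

A city survives Line 4 with probability at most $e^{-\lambda}$. So the expected potential after the round is at most $\frac{10}9\cdot\frac34\Phi+e^{-\lambda}r\le\frac67\Phi$. The round pays $w(R)$ in Line 3, at most $r$ in Line 4, and at most $10\lambda\Psi$ in Line 6. In expectation this is at most $8.5\lambda\Phi$. Summing over the rounds gives $7\cdot8.5\lambda\cdot2\,\mathrm{lp}=119\lambda\cdot\mathrm{lp}$. Since $g\le n$, one of the powers of two that are tried lies in $[200g,400g]$. ∎

In the multiple metric problem of [14], the facilities are partitioned into classes. The triangle inequality holds for each class separately, and every city has finite costs to at most $\ell$ classes. Here $g\le\max\{2\ell,6\}$, by the clustering argument of [27]. Indeed, in any sub-instance every ball $B_u$ has $y$-mass at least $1/(2\ell)$ in some class. Restrict the ball to that class, select disjoint balls greedily in order of increasing $r_u$, and open the cheapest facility in each. The opening cost is at most $2\ell\,w(y)$, and every city is within $3r_u$ of an open facility. Theorem 4 thus gives an $O(\ell)$-approximation without knowledge of the partition.

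## 4 Thinning Multiple Covers

The proof of Theorem 1 used the hereditary gap for a single purpose: to discard most of a multiple cover. In this section we show that discarding any fixed fraction is enough.

### 4.1 A Combinatorial Characterization of the Gap

Let $k\ge1$ and $0<\delta\le1$. We call a weighted set cover instance *$(k,\delta)$-thinnable* if every $X\subseteq V$ has a sub-collection $X'$ with $w(X')\le(1-\delta)\,w(X)$ that covers every element lying in at least $k$ sets of $X$. Sub-instances inherit this property. The property cannot simply be applied repeatedly to the same cover, since after one application an element may be covered only once.

**Theorem 5.** *Every $(k,\delta)$-thinnable instance has hereditary gap $O(k/\delta^{10})$, where the implied constant is absolute. Hence the full algorithm of Theorem 1 returns a cover of expected weight $O(k/\delta^{10})\cdot\mathrm{lp}$.*

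*Proof.* Since sub-instances are thinnable, it suffices to bound $\mathrm{opt}$ in terms of $\mathrm{lp}$. Let $s=\sigma(\delta/2)$ and $\lambda=2k/s$, and consider a round of SC($\lambda$).

The sets with $\lambda x_v\ge1$ are bought with certainty. Let $U^*$ consist of the elements of $U'$ that lie in none of them, and let $x^*$ be $x$ with these coordinates set to zero. Then $x^*$ is a fractional cover of $U^*$, and all coordinates of $\mu=\lambda x^*$ are below one.

Given $W$, let $X$ be its support and let $X'\subseteq X$ be as in the definition. Let $D(W)$ be the 0–1 vector of $X\setminus X'$, and let $K(W)=W-D(W)$. If $K(W)(u)=0$, then $X'$ does not cover $u$, so $D(W)(u)\le X(u)<k$. Moreover, for $W\sim\mathrm{Poi}(\mu)$,

$$\mathbb E\,w(D(W))\ge\delta\sum_vw_v\big(1-e^{-\mu_v}\big)\ge\frac\delta2\,w(\mu).$$

We apply Lemma 3 to $x^*$ and $U^*$. Since $w(x^*)\le\mathrm{lp}(U')$, the round multiplies $\mathrm{lp}(U')$ by at most $(1-s)/(1-s/2)\le1-s/2$ in expectation. The expected weight of the resulting cover is at most $(2\lambda/s)\,\mathrm{lp}=(4k/s^2)\,\mathrm{lp}$, and $s\ge\delta^5/(64e^4)$ by (1). ∎

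Conversely, an instance with hereditary gap $g$ is $(2g,\frac12)$-thinnable, because $X/k$ fractionally covers the elements that $X$ covers $k$ times. So, up to absolute constants, *the hereditary gap is the least integer $k$ for which every $k$-fold cover in every sub-instance can be halved.* For classes of instances we obtain the following dichotomy.

**Corollary 6.** *For every class of weighted set cover instances that is closed under taking sub-instances, exactly one of the following holds.*

1. *The integrality gap is bounded on the class, and the full algorithm is a constant factor approximation for it.*
2. *For every $k$ and every $\delta\in(0,1)$, the class contains an instance in which each element lies in at least $k$ sets and each cover weighs more than $(1-\delta)\,w(V)$.*

*Proof.* If some pair $(k,\delta)$ makes all instances thinnable, then Theorem 5 gives the first alternative. Otherwise, for every pair, some instance has a collection $X$ that cannot be thinned. The sets of $X$ and the elements that they cover at least $k$ times form an instance as in the second alternative. Its gap exceeds $(1-\delta)k$, so the alternatives exclude each other. ∎

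### 4.2 Colorings and $\varepsilon$-Nets

Let $W$ be a non-empty multiset of sets from $V$, of total size $|W|$. An *$\varepsilon$-net* for $W$ is a sub-collection of its support that covers every element $u$ with $W(u)\ge\varepsilon|W|$. (For the usual language of range spaces, let $V$ be the points and $U$ the ranges.)

We say that a set system is *$(k,q)$-colorable* if every $X\subseteq V$ can be colored with $q$ colors so that each element lying in at least $k$ sets of $X$ lies in sets of two different colors. For $q=2$ this says that every $k$-fold cover splits into two covers. A long-standing question about cover decomposition asks whether this forces $M$-fold covers to split into $\Omega(M)$ covers (see [23]). A positive answer would give nets of size $O(1/\varepsilon)$. We do not settle the question, but we prove its fractional version and the consequence for nets, for any number of colors.

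**Corollary 7.** *For every $(k,q)$-colorable set system there is a number $G=O(kq^{10})$ with the following properties.*

1. *For all non-negative weights, the hereditary gap is at most $G$.*
2. *For all $\varepsilon\in(0,1]$, every multiset has an $\varepsilon$-net of size at most $G/\varepsilon$.*
3. *If every element lies in at least $M$ sets, then there is a distribution on covers under which each set is used with probability at most $G/M$.*

*Proof.* Removing the heaviest color class shows that the system is $(k,1/q)$-thinnable for all weights, so Theorem 5 gives the first property.

For the second, use unit weights. The vector $W/(\varepsilon|W|)$ has weight $1/\varepsilon$, is supported on the support of $W$, and fractionally covers the relevant elements.

For the third, the vector with all coordinates $1/M$ is a fractional cover. So for every $w\ge0$ with $w(V)=1$, some cover has weight at most $G/M$. The minimax theorem now gives the distribution, as in [7]. ∎

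The superlinear lower bounds on nets of Alon [1] and of Pach and Tardos [24] come from set systems that are hard to thin. Theorem 5, applied with unit weights, shows that this is the only obstruction to nets of linear size.

### 4.3 From Bounds on Nets to Algorithms

Many bounds on nets have the form $f(1/\varepsilon)/\varepsilon$ for a slowly growing function $f$. For unit weights, the methods of [4, 12] turn such a bound into an approximation guarantee that depends on the optimum rather than on $n$, provided that the nets can be found efficiently. That proviso is unnecessary.

**Theorem 8.** *Let $f\ge1$ be non-decreasing. Consider an instance with unit weights in which every multiset has an $\varepsilon$-net of size at most $f(1/\varepsilon)/\varepsilon$, for all $\varepsilon\in(0,1]$. Then the full algorithm returns a cover of expected size $O(f(8\,\mathrm{lp}))\cdot\mathrm{lp}$.*

*Proof.* Let $F=f(8\,\mathrm{lp})$. If $240F>164H_n$, then $g=O(F)$ and Theorem 1 applies. Otherwise the algorithm tries $\lambda=\lceil240F\rceil$. Consider a round of that run, and put $k=\lambda/4\ge60F$ and $a=\lambda\,w(x)$. Since $1\le w(x)\le\mathrm{lp}$, we have $a\ge240$ and $2a/k\le8\,\mathrm{lp}$.

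We define a splitting rule according to the size of $W$. If $|W|<k$, let $K(W)=0$. If $k\le|W|\le2a$, let $K(W)$ be a $(k/|W|)$-net for $W$ of size at most $F|W|/k\le|W|/60$. If $|W|>2a$, let $K(W)=W$. Condition (a) of Lemma 3 holds in each case.

For $W\sim\mathrm{Poi}(\lambda x)$, the size $N=|W|$ is a Poisson variable with mean $a$. By Chebyshev's inequality,

$$\mathbb E\big[N\cdot\mathbf 1_{N>2a}\big]=a\Pr[N+1>2a]\le a\cdot\frac{a}{(a-1)^2}\le\frac a{200}.$$

Thus $\mathbb E\,|K(W)|\le a/60+a/200\le a/41$, and condition (b) holds with $\delta=40/41$. As in the proof of Theorem 1, the expected size of the cover is at most $3\lambda\cdot\mathrm{lp}$. ∎
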